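# When Can Two Causal Experts Both Be Right?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker receives causal models from two experts, each of whom mentions variables that the other ignores. Alrajeh, Chockler, and Halpern showed how to merge such models when they are *fully compatible*. We ask when the experts can both be right, in the sense that some model dominates both of theirs. We determine exactly which pairs of causal graphs make agreement on the shared variables sufficient. We also show that full compatibility is exactly the condition on the graphs under which the reconciling model is guaranteed to exist and to be essentially unique. We then classify the complexity of the question. If each expert has a single binary variable that the other lacks, it is PSPACE-complete. If one of these two variables is given a third value, it is NEXP-complete. Along the way, we close the gap in the known complexity of full compatibility. Finally, deciding whether an intervention works in every reconciling model is co-NEXP-complete, even if one such model is given.

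## 1. Introduction

A policymaker who hopes to prevent a famine consults an agronomist and an economist. The agronomist tells her that rainfall affects famine only through crop yield. The economist tells her that it does so only through grain stocks. Must one of them be wrong? Perhaps not, since rainfall may determine yield, yield may determine stocks, and stocks may determine famine. Whether this story works depends on the equations that the experts supply. Before weighing one expert against the other, the policymaker would like to know whether she has to.

Bradley, Dietrich, and List (2014) showed that no rule for aggregating arbitrary causal graphs meets certain natural requirements. Alrajeh, Chockler, and Halpern (2020) (henceforth ACH) responded by merging only some models. They say that one model *dominates* another with respect to a variable if it gives the same account of that variable, possibly in more detail. Two models are *fully compatible* if, for each shared variable, one dominates the other. When ACH assign probabilities to sets of experts, they discard the incompatible sets, on the grounds that their members cannot all be right.

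The agronomist and the economist are incompatible. But domination itself suggests a meaning for "right": an expert is right if the true model dominates hers with respect to all of her variables. We then say that the true model *refines* hers. Two experts can both be right exactly when their models have a common refinement. To our knowledge, the existence of such a refinement has not been studied.

Several lines of work come close. Friedenberg and Halpern (2018) consider upper bounds for a different relation, "can explain", defined on models with focus areas, and show that checking that relation is $\Pi_2^P$-complete. Gresele et al. (2022) introduce a marginal problem for probabilistic structural models and analyze it mainly for two causes of one effect. Schooltink and Zennaro (2026) extend that problem to models of different resolution. Faller et al. (2024) call graphs compatible if they are latent projections of a common graph, and Triantafillou and Tsamardinos (2015) use SAT solvers to find graphs that fit overlapping data sets. Bläser et al. (2025) prove NEXP-completeness results for satisfiability in probabilistic causal languages with summation. In our problem there are just two fully specified deterministic models, and both their equations and their missing edges must be respected.

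We first ask when it is enough for the experts to agree on the variables that they share. The answer, in the spirit of Vorob'ev's (1962) theorem on marginal distributions, divides pairs of graphs into three classes (Theorem 4.2). In the first, agreement guarantees an essentially unique common refinement. This class corresponds exactly to full compatibility, and the refinement is ACH's merged model. In the second, a common refinement always exists but is never unique. In the third, there may be none.

We then determine how hard the question is (Theorem 5.1). Let $k_1\le k_2$ be the numbers of joint settings of the variables that only the first expert, respectively only the second, mentions. With equations given by circuits, the complexity is as follows.

| Private settings | Existence of a common refinement |
|---|---|
| $k_1=k_2=1$ | co-NP-complete |
| $k_1=1,\ k_2\ge 2$ | $\mathrm{P}^{\mathrm{NP}}_{\parallel}$-complete |
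| $k_1=k_2=2$ | PSPACE-complete |
| $k_1\ge 2,\ k_2\ge 3$ | NEXP-complete |

The first row is essentially due to ACH. They showed that full compatibility is co-NP-hard and in $\mathrm{P}^{\mathrm{NP}}_{\parallel}$, and the second row implies that their upper bound is tight. If the equations are given as tables, or the experts supply only graphs, the problem is NP-complete, even for bounded degree (Theorem 5.5).

Section 2 reviews causal models and compatibility, and Section 3 defines common refinements. Section 4 characterizes when agreement suffices. Section 5 treats complexity. Section 6 considers what the policymaker can conclude about interventions, and Section 7 concludes.

## 2. Causal Models

We use the structural-equations framework of Halpern and Pearl (2005). A *causal model* $M$ has finitely many variables, divided into *exogenous* and *endogenous* ones. Each has a finite range with at least two values, which we identify with $\{0,\dots,r-1\}$. Each endogenous variable $X$ has an *equation* $F_X$, which gives its value as a function of the other variables. A variable is a *parent* of $X$ if $F_X$ actually depends on it. The graph $G(M)$ has an edge to each variable from each of its parents, and we require it to be acyclic.

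A *context* $u$ is a setting of the exogenous variables. We write $(M,u)\models[\vec X\gets\vec x]\varphi$ if $\varphi$ holds in the unique solution obtained in context $u$ after the equations for $\vec X$ are replaced by the constants $\vec x$.

We assume that models being compared have the same set $\mathcal U$ of exogenous variables, so that ACH's default settings play no role. We also assume that a variable has the same range wherever it occurs.

Domination is conveniently described using two standard operations (Pearl and Verma, 1991; Bongers et al., 2021). Let $W\supseteq\mathcal U$ be a set of variables of $M$. A directed path is *$W$-free* if none of its interior vertices is in $W$.

- The *projection* $G|W$ of a graph $G$ has vertex set $W$, and has an edge $X\to Y$ whenever $G$ has a $W$-free path of positive length from $X$ to $Y$.
- For a setting $w$ of $W$, let $\hat w$ be its unique extension that satisfies the equations of the variables outside $W$. The *marginal* $M|W$ is the model on $W$ in which the equation for $X$ is $w\mapsto F_X(\hat w)$.

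**Lemma 2.1.** *Let $\mathcal U\subseteq W'\subseteq W$.*

*(a) Projection preserves inclusion of graphs and the ancestor relation on $W$, and $(G|W)|W'=G|W'$.*

*(b) $G(M|W)\subseteq G(M)|W$.*

*(c) In every context and under every intervention on variables in $W$, the models $M$ and $M|W$ give the same values to $W$. Moreover, $(M|W)|W'=M|W'$.*

**Proof.** Part (a) follows by cutting paths at their vertices in $W$, and by concatenating paths. For (b), evaluate $F_X(\hat w)$ recursively. The only values of $w$ that are read are those of variables with a $W$-free path to $X$.

For (c), a solution of $M$ under such an intervention has the form $\hat w$, and then $w$ is the solution of $M|W$ under the same intervention. The last claim follows, since the equation for $X$ in a marginal on $W'$ records the value of $X$ when the rest of $W'$ is set. ∎

From now on, expert $i\in\{1,2\}$ has a model $M_i$ with variables $W_i$, equations $F^i_X$, and graph $G_i$. The variables in $S=W_1\cap W_2$ are *shared*. Those in $\mathcal A=W_1-S$ and $\mathcal B=W_2-S$ are *private*. In this notation, ACH's conditions MI1 and MI4 read as follows.

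**Definition 2.2 (ACH).** $M_1$ *dominates* $M_2$ with respect to a shared endogenous variable $C$ if

- $C$ has the same parents in $G_2$ as in $G_1|S$, and
- $C$ has the same equation in $M_1|S$ as in $M_2|S$.

The models are *fully compatible* if, for each such $C$, one of them dominates the other. In that case, the *merged model* $M_1\oplus M_2$ has variables $W_1\cup W_2$. Private variables keep their equations, and each shared variable takes its equation from a dominating model.

## 3. Common Refinements

**Definition 3.1.** A model $M$ *refines* $M_i$ if it includes the variables of $M_i$ and dominates $M_i$ with respect to every endogenous variable of $M_i$. Equivalently:

- **R1.** $G(M)|W_i=G_i$.
- **R2.** $M|W_i=M_i$.

R2 says that $M$ confirms all of the expert's predictions. It is essentially Halpern's (2016) notion of a conservative extension. R1 says that $M$ also confirms her claims about pathways. If she says that rainfall acts only through yield, then $M$ has no path from rainfall to famine that avoids yield.

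By Lemma 2.1, refinement is transitive. By part (b) of that lemma, once R2 is known, R1 follows from the inclusion $G(M)|W_i\subseteq G_i$. We use this without further comment.

Variables that neither expert mentions are never needed. Suppose that $M$ refines both models, and let $W=W_1\cup W_2$. Then $(M|W)|W_i=M_i$ and
$$G(M|W)|W_i\subseteq (G(M)|W)|W_i=G_i,$$
so $M|W$ also refines both. We therefore reserve the term *common refinement* for a model on $W_1\cup W_2$ that refines $M_1$ and $M_2$.

Say that $M_1$ and $M_2$ *agree* if $G_1|S=G_2|S$ and $M_1|S=M_2|S$.

**Lemma 3.2.** *Let $M$ be a common refinement, and let $X\in W_i$ be endogenous.*

*(a) $M_1$ and $M_2$ agree.*

*(b) Each parent of $X$ in $M$ is a parent of $X$ in $M_i$ or a private variable of the other expert.*

*(c) If all the parents of $X$ in $M$ lie in $W_i$, then $X$ has the equation $F^i_X$ in $M$.*

**Proof.** For (a), both projections equal $G(M)|S$ and both marginals equal $M|S$. Part (b) follows from R1, since a single edge is a $W_i$-free path. Part (c) follows from R2. ∎

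The next example shows that full compatibility is not necessary for a common refinement, and that agreement is not sufficient.

**Example 3.3.** Let $R$ (rainfall) be exogenous. The agronomist's graph is $R\to Y\to F$ and the economist's is $R\to K\to F$, where $Y$ is yield, $K$ is stocks, and $F$ is famine. The agronomist says that $F=1$ iff $Y=0$, and the economist says that $F=1$ iff $K=0$. Neither model dominates the other with respect to $F$.

First suppose that all variables are binary, with $Y=R$ and $K=R$. Then the chain $R\to Y\to K\to F$, with $K=Y$, is a common refinement.

Now suppose that $R\in\{0,1,2,3\}$, $Y=\min(R,2)$, and $K=\lceil R/2\rceil$. The experts still agree, since both say that there is a famine iff $R=0$. By R1, in a common refinement there is a path from $R$ to $F$, and every such path contains both $Y$ and $K$. Thus the later of these two variables has the earlier as its only parent. But $K$ is not a function of $Y$ (compare $R=2$ and $R=3$), and $Y$ is not a function of $K$ (compare $R=1$ and $R=2$). So one of the experts is wrong. ∎

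## 4. When Agreement Suffices

Fix acyclic graphs $G_1$ and $G_2$ on $W_1$ and $W_2$, in which exogenous variables have no parents. Suppose that they have the same projection $H=G_1|S=G_2|S$. An *agreeing pair* consists of two models that have these graphs and agree.

**Definition 4.1.** A shared variable $C$ is *two-sided* if it has a private parent in both $G_1$ and $G_2$. It is *contested* if, in addition, some parent of $C$ in $H$ fails to be a parent of $C$ in at least one of $G_1$ and $G_2$. A variable is *relevant* if it is shared or is an ancestor of a shared variable in $G_1$ or $G_2$.

Thus, $C$ is contested if both experts explain it using private variables, and at least one of them claims that some influence on $C$ passes entirely through those variables. In Example 3.3, $F$ is contested.

The following theorem says that these two notions determine what agreement guarantees. Part (a) justifies ACH's merge: if two compatible experts are both right, then the merged model is right about every relevant variable, even under interventions that neither expert could describe alone. Part (b) extends the class of models that can be merged. Part (c) says that no condition on the graphs extends it further.

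**Theorem 4.2.**

*(a) If no variable is two-sided, then every agreeing pair is fully compatible, and $M_1\oplus M_2$ is a common refinement. Every common refinement has the same equations as $M_1\oplus M_2$ for the relevant variables.*

*(b) If some variable is two-sided but none is contested, then no agreeing pair is fully compatible. Every agreeing pair has two common refinements that differ in the equation for a shared variable.*

*(c) If some variable is contested, then some agreeing pair has no common refinement.*

**Proof.** If $C$ has no private parent in $G_2$, then it has the same parents in $G_2$ as in $H$. So, in an agreeing pair, $M_1$ dominates $M_2$ with respect to $C$ iff $C$ has no private parent in $G_2$. The same holds with the experts interchanged. This proves the claims about compatibility.

We next prove existence in (a) and (b) together. Let $F^S_C$ be the equation for $C$ in $M_1|S=M_2|S$. Define $M$ by keeping the equations of the private variables and taking, for each shared endogenous $C$,
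$$F_C=F^1_C+F^2_C-F^S_C, \tag{1}$$
with arithmetic modulo the size of the range of $C$. If $C$ has no private parent in $G_2$, then $F^2_C=F^S_C$, so $F_C=F^1_C$, and symmetrically. Hence $M=M_1\oplus M_2$ in case (a).

The graph $G(M)$ is contained in $G_1\cup G_2\cup H$. This union has no edges between $\mathcal A$ and $\mathcal B$, so any cycle in it must meet $S$. Cutting the cycle at its shared vertices would give a cycle in $H$. Thus $M$ is acyclic.

By symmetry, it suffices to show that $M$ refines $M_1$. Given a setting $w$ of $W_1$, the variables in $\mathcal B$ take in $\hat w$ the values that $M_2$ computes from $S$. So $F^2_C(\hat w)=F^S_C(w)$, and (1) gives R2.

For R1, consider a $W_1$-free path in $G(M)$ from $X\in W_1$ to $Y\in W_1$. If $Y\in\mathcal A$, or if $Y$ is shared and has no private parent in $G_2$, then $F_Y=F^1_Y$, and the path is an edge of $G_1$.

Otherwise, every parent of $Y$ in $H$ is a parent of $Y$ in $G_1$, either because $Y$ has no private parent in $G_1$ or because $Y$ is two-sided and not contested. If the last edge of the path belongs to $G_1$ or $H$, then it is the whole path. If not, then the whole path lies in $G_2$, so $X\to Y$ is an edge of $H$. In each case, $X\to Y$ is an edge of $G_1$.

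For uniqueness in (a), let $M'$ be a common refinement and let $X$ be relevant and endogenous. Then $X$ is a shared variable $C$, or it is private and has an $S$-free path to a shared variable $C$ in its own graph. Since $C$ is not two-sided, we may assume by symmetry that $X\in W_1$ and that $C$ has no private parent in $G_2$. By R1, $G(M')$ has a path from $X$ to $C$, possibly of length 0, whose only shared vertex is $C$. Suppose that $X$ has a parent in $\mathcal B$ in $M'$, and prepend that parent to the path. The last vertex of $\mathcal B$ on the resulting path is a parent of $C$ in $G_2$, a contradiction. By Lemma 3.2(c), $X$ has the equation $F^1_X$, as it does in $M_1\oplus M_2$.

For the second refinement in (b), let $C$ have private parents $A\in\mathcal A$ and $B\in\mathcal B$. Let $\alpha$ and $\beta$ be the values that $M_1$ and $M_2$ give to $A$ and $B$, viewed as functions of the setting of $S$. These functions depend only on parents of $C$ in $H$. Add 1 to the right-hand side of (1) whenever both $A\ne\alpha$ and $B\neq\beta$. This changes the equation for $C$. The new term vanishes in both marginals, and the graph is still contained in $G_1\cup G_2\cup H$. So the arguments for R1 and R2 apply unchanged.

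For (c), let $C$ be contested. By symmetry, assume that $X$ is a parent of $C$ in $H$ but not in $G_1$. Let $B^*$ be a private parent of $C$ in $G_2$, and put $N=2^{|\mathcal A|}+1$. A variable in $\mathcal A$ will consist of a single *bit*. A variable in $W_2$ will consist of a *bit*, a *flag* in $\{0,1\}$, and a *load* in $\mathbb Z_N$. The equations are as follows.

- In $M_i$, the bit of an endogenous variable is the disjunction of the bits of its parents in $G_i$.
- In $M_2$, the load of a variable in $\mathcal B$ is the sum of the loads of its parents. The load of $C$ is the sum of the loads of its parents, multiplied by the flag of $B^*$.
- All other loads, and all flags, of endogenous variables are 0.

The bits ensure that $G(M_i)=G_i$. In both marginals on $S$, the bit of an endogenous variable is the disjunction of the bits of its parents in $H$, and its flag and load are 0. So the models agree.

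Suppose that $M$ is a common refinement. Take a path $X=X_0\to\dots\to X_m=C$ in $G_2$ whose interior lies in $\mathcal B$. Fix $j\ge1$ and a setting of $W_2$ in which the flag of $B^*$ is 1, and vary only the load of $X_{j-1}$. Then $F^2_{X_j}$ takes $N$ different values. If $X_{j-1}$ were not a parent of $X_j$ in $M$, this variation could affect $F_{X_j}(\hat w)$ only through $\mathcal A$, which has fewer than $N$ settings. So, by R2, each edge of the path is an edge of $G(M)$. The path is $W_1$-free, so R1 makes $X$ a parent of $C$ in $G_1$, a contradiction. ∎

## 5. The Complexity of Reconciling Two Experts

When a variable is contested, the policymaker has to look at the equations. As with compatibility, the cost of doing so depends on how they are presented.

### 5.1. Equations given by circuits

Suppose that the ranges are listed explicitly, the variables of each model are ordered, and each equation is a Boolean circuit that reads only earlier variables. Let $k_1$ and $k_2$ be the numbers of settings of $\mathcal A$ and $\mathcal B$, where the empty set has one setting. Recall that $\mathrm{P}^{\mathrm{NP}}_{\parallel}$ is polynomial time with nonadaptive queries to an NP oracle.

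**Theorem 5.1.** *Deciding whether two models have a common refinement is NEXP-complete. If the private variables and their ranges are fixed, with $k_1\le k_2$, then the problem is*

*(a) co-NP-complete if $k_1=k_2=1$;*

*(b) $\mathrm{P}^{\mathrm{NP}}_{\parallel}$-complete if $k_1=1$ and $k_2\ge2$;*

*(c) PSPACE-complete if $k_1=k_2=2$;*

*(d) NEXP-complete if $k_1\ge2$ and $k_2\ge3$.*

*The lower bounds hold even if all shared variables are binary.*

The lower bounds in (c) and (d) come from a single reduction. Expert 1 knows of an abnormal regime and says what the outcomes are in it. Expert 2 knows nothing of this regime, but says that each outcome sees only part of the context directly, and learns about the rest through $\mathcal B$. If both are right, then in the abnormal regime $\mathcal B$ must carry one message that serves all the outcomes at once. The link between such messages and graph coloring goes back to Witsenhausen (1976).

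A *succinct graph* is an undirected loopless graph on $\{0,1\}^n$ whose edge relation is given by a circuit.

**Lemma 5.2.** *Fix private variables with $k_1\ge2$ and $k_2=k\ge2$. Given a succinct graph $\Gamma$, we can construct in polynomial time two models that agree, have binary shared variables, and have a common refinement iff $\Gamma$ is $k$-colorable.*

**Proof.** A context consists of a bit $z$ (the value of a variable $Z$), two vertices $v_0,v_1\in\{0,1\}^n$, a bit $i$, and $k-1$ further bits, whose sum we denote by $c\in\{0,\dots,k-1\}$. Call the pair $(v_0,v_1)$ *active* if it is an edge or if $v_0=v_1$.

The shared endogenous variables, which we call *outcomes*, are $D_0,D_1,E_0,\dots,E_{k-1}$. Each outcome $C$ has a *scope*, which is a set of exogenous variables. The scope of $D_j$ consists of the variables giving $z$, $v_j$, and $i$. The scope of $E_m$ consists of those giving $z$, $v_0$, and $v_1$. Each outcome also has a *target* $g_C(u)\in\{0,1\}$, which is 1 in exactly the following cases.

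| | $D_j$ | $E_m$ |
|---|---|---|
| $(v_0,v_1)$ is an edge | $i=j$ and $c=j$ | $c=m$ |
| $v_0=v_1$ | $i=j$ and $c=0$ | $c=m$ |
| $(v_0,v_1)$ is not active | never | never |

Note that the targets do not depend on $z$.

In $M_2$, each $B\in\mathcal B$ is 1 if all the exogenous variables are 1, and is 0 otherwise. An outcome is 1 iff some $B\in\mathcal B$ is nonzero or all the variables in its scope are 0. Thus, every exogenous variable is a parent of every $B$, and the parents of an outcome are exactly $\mathcal B$ and its scope. Let $\nu_C(u)$ be the value that $M_2$ gives to $C$ in context $u$.

In $M_1$, each $A\in\mathcal A$ has the equation $A=Z$. Call a setting *normal* if every $A\in\mathcal A$ equals $Z$. The outcome $C$ is $\nu_C(u)$ in a normal setting and $g_C(u)$ otherwise.

We claim that in $M_1$, every variable in $\mathcal U\cup\mathcal A$ is a parent of every outcome $C$. We have $\nu_C=1$ in the all-ones context, and flipping any exogenous variable other than $Z$ there gives $\nu_C=0$. It remains to consider $Z$ and $\mathcal A$. We also have $\nu_C=1$ in the all-zeros context. Moreover, $g_C=0$ in one of these two contexts: the all-ones context if $C$ is $D_0$ or $E_0$, and the all-zeros context otherwise. Starting from the normal setting in that context, changing $Z$ or any one $A$ changes $C$ from 1 to 0. This proves the claim. It follows that the models agree.

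Suppose that $M$ is a common refinement. Consider only contexts $u$ with $z=0$. Extend $u$ to a setting $w$ of $W_1$ by setting every $A$ to 1 and every outcome to 0, and let $h(u)$ be the setting of $\mathcal B$ in $\hat w$. By R2, $F_C(\hat w)=g_C(u)$. By Lemma 3.2(b), $F_C$ depends only on $\mathcal A$, $\mathcal B$, and the scope of $C$. Hence:

$(*)$ If $u$ and $u'$ coincide on the scope of $C$ and $h(u)=h(u')$, then $g_C(u)=g_C(u')$.

Fix an active pair. Applying $(*)$ to the outcomes $E_m$ shows that contexts with this pair and different values of $c$ have different values of $h$. There are $k$ values of $c$ and only $k$ settings of $\mathcal B$. So, on these contexts, $h(u)=\sigma_{v_0v_1}(c)$ for a bijection $\sigma_{v_0v_1}$ from $\{0,\dots,k-1\}$ to the settings of $\mathcal B$.

Define $\chi(v)=\sigma_{vv}(0)$. Let $(v_0,v_1)$ be an edge, let $j\in\{0,1\}$, and choose $c$ with $\sigma_{v_0v_1}(c)=\chi(v_j)$. Compare two contexts with $i=j$, the first having pair $(v_0,v_1)$ and sum $c$, and the second having pair $(v_j,v_j)$ and sum 0. They coincide on the scope of $D_j$ and have the same value of $h$. The target of $D_j$ is 1 in the second, so by $(*)$ it is 1 in the first. Thus $c=j$. We conclude that
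$$\chi(v_0)=\sigma_{v_0v_1}(0)\ne\sigma_{v_0v_1}(1)=\chi(v_1),$$
so $\chi$ is a proper $k$-coloring.

Conversely, let $\chi$ be a proper coloring whose colors are the settings of $\mathcal B$. For each active pair, choose a bijection $\sigma_{v_0v_1}$ with $\sigma_{v_0v_1}(0)=\chi(v_0)$ and, if the pair is an edge, $\sigma_{v_0v_1}(1)=\chi(v_1)$. Define $M$ as follows. Each $A$ has the equation $A=Z$. In normal settings, $\mathcal B$ and the outcomes follow their equations in $M_2$. In all other settings:

- $\mathcal B$ is set to $\sigma_{v_0v_1}(c)$ if the pair is active, and to some color other than $\chi(v_i)$ if it is not;
- $D_j=1$ iff $i=j$ and the setting of $\mathcal B$ is $\chi(v_j)$;
- $E_m=1$ iff the pair is active and the setting of $\mathcal B$ is $\sigma_{v_0v_1}(m)$.

When $\mathcal A$ follows its equations the setting is normal, so $M|W_2=M_2$. Substituting the first rule into the other two gives the table of targets, so $M|W_1=M_1$.

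The only possible edges of $G(M)$ go from $Z$ to $\mathcal A$, from $\mathcal U\cup\mathcal A$ to $\mathcal B$, and to an outcome from $\mathcal A$, $\mathcal B$, or its scope. So $M$ is acyclic, and $G(M)|W_1\subseteq G_1$ by the claim above. A path between variables of $W_2$ that passes through $\mathcal A$ starts at $Z$, which in $M_2$ is a parent of every endogenous variable. Hence $G(M)|W_2\subseteq G_2$. ∎

**Proof of Theorem 5.1.** For membership in NEXP, guess a table for each equation of a model on $W_1\cup W_2$, and check acyclicity, R1, and R2 exhaustively.

In case (a), a common refinement exists iff corresponding circuits compute the same function. This problem is co-NP-complete, as in ACH's lower bound for compatibility.

In case (b), no variable is two-sided. By Lemma 3.2(a) and Theorem 4.2(a), a common refinement exists iff the models agree. This can be decided with one NP query for each possible edge of $G_1$ and $G_2$, and one more query asking whether the marginals on $S$ differ.

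For hardness we use the following result of Wagner (1987, 1990). Given formulas $\psi_1,\dots,\psi_{2m}$ such that $\psi_j$ is satisfiable whenever $\psi_{j+1}$ is, it is $\mathrm{P}^{\mathrm{NP}}_{\parallel}$-hard to decide the parity of the number of satisfiable formulas. This number is even iff, for all $j$, $\psi_{2j}$ is satisfiable whenever $\psi_{2j-1}$ is.

Let the formulas be over a nonempty list $\vec X$ of variables, and let $\pi(\vec X)$ be the sum of these variables modulo 2. The exogenous variables are $Z$, $Q$, and $\vec X$. In $M_2$, each $B\in\mathcal B$ has the equation $B=Z$, and for $j=1,\dots,m$ there is a shared variable
$$Y_j=\begin{cases}\pi(\vec X)&\text{if }Q=1,\\ Z\wedge\psi_{2j}(\vec X)&\text{if $Q=0$ and every $B$ equals $Z$},\\ \psi_{2j-1}(\vec X)&\text{otherwise.}\end{cases}$$
Let $M_1=M_2|S$. In $G_1$, the variable $Q$ and all of $\vec X$ are parents of $Y_j$, and $Z$ is a parent iff $\psi_{2j}$ is satisfiable. The graph $G_2|S$ is the same, except that $Z$ is a parent of $Y_j$ iff at least one of $\psi_{2j-1}$ and $\psi_{2j}$ is satisfiable. So the models agree iff the number of satisfiable formulas is even.

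For the upper bound in (c), we have $\mathcal A=\{A\}$ and $\mathcal B=\{B\}$, both binary. In polynomial space we can compute $G_1$ and $G_2$, and enumerate the acyclic graphs $G$ on $W_1\cup W_2$ in which exogenous variables have no parents and $G|W_i\subseteq G_i$ for $i=1,2$. For each such $G$, we must decide whether there are equations that read only parents in $G$ and satisfy R2.

For expert 1, R2 says that for every setting $w$ of $W_1$, every endogenous $X\in W_1$, and both $b\in\{0,1\}$,
$$F_B(w)=b\ \Longrightarrow\ F_X(w,b)=F^1_X(w). \tag{2}$$
The condition for expert 2 is symmetric. Introduce a proposition "$F_X(p)=x$" for each endogenous $X\in W_1\cup W_2$, each setting $p$ of its parents in $G$, and each value $x$. Then (2) and its counterpart are clauses with two literals. Add clauses saying that no table entry has two values, and that each entry of $F_A$ and $F_B$ has some value. The latter clauses have two literals because $A$ and $B$ are binary.

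The resulting 2-CNF formula is satisfiable iff suitable equations exist, since entries left without a value can be filled in arbitrarily without violating (2). The formula has exponential size, and its clauses can be recognized in polynomial space. Since 2-SAT is solvable in space $O(\log^2 N)$ on inputs of size $N$, the problem is in PSPACE.

For the lower bound in (c), by Lemma 5.2 it suffices that 2-colorability of succinct graphs is PSPACE-hard. Results of this kind are well known (see Lozano and Balcázar, 1990), and the argument is short. Take a deterministic polynomial-space machine that halts within $T$ steps, where $T$ is even and exponential in the input size. Assume that it has a unique accepting configuration and that halting configurations are their own successors. Join each pair $(\gamma,t)$, where $\gamma$ is a configuration and $0\le t<T$, to $(\gamma',t+1)$, where $\gamma'$ is the successor of $\gamma$. This gives a forest in which each tree has exactly one vertex with time $T$. Add an edge from the initial configuration at time 0 to the accepting configuration at time $T$. If the machine accepts, this creates an odd cycle. Otherwise the graph is still a forest. Since PSPACE is closed under complement, hardness follows.

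For (d), 3-colorability of succinct graphs is NEXP-complete (Papadimitriou and Yannakakis, 1986). Adding a clique of $k_2-3$ vertices, each adjacent to all the original vertices, reduces it to $k_2$-colorability. Lemma 5.2 now applies. ∎

In case (b), having a common refinement is the same as being fully compatible. Together with ACH's upper bound, this settles the complexity of their notion.

**Corollary 5.3.** *Deciding full compatibility is $\mathrm{P}^{\mathrm{NP}}_{\parallel}$-complete, even for binary models whose sets of variables differ in only one element.*

The merged model of ACH is no larger than its two inputs together. No rule that reconciles the experts whenever possible is likely to come close to this.

**Corollary 5.4.** *Suppose that every pair of models with a common refinement has one whose circuits are of polynomial size. Then $\mathrm{NEXP}=\Sigma_2^P$. If this holds just for $k_1=k_2=2$, then $\mathrm{PSPACE}=\Sigma_2^P$.*

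**Proof.** We may assume that the circuits of the small refinement read only actual parents, since other inputs can be replaced by constants. Guess these circuits, and let $G$ be the graph recording which variables they read. Check that $G$ is acyclic. For each edge of $G|W_i$, guess two settings witnessing that it is an edge of $G_i$. Then check R2 with a universal quantifier. This puts the problem in $\Sigma_2^P$, and Theorem 5.1 applies. ∎

### 5.2. Tables and graphs

Experts often give each variable only a few parents, and sometimes they give no equations at all. In these cases the problem is easier, because a common refinement can be kept small.

**Theorem 5.5.** *Suppose that each equation is given as a table over the parents of its variable, with at most $r$ rows.*

*(a) If there is a common refinement, then there is one whose tables have at most $r^2$ rows.*

*(b) Deciding whether there is a common refinement is NP-complete, even if the graphs have bounded degree and every equation is a disjunction of binary variables.*

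*(c) Deciding whether two acyclic graphs are projections of a common acyclic graph is NP-complete, even if they have bounded degree.*

The proof is in Appendix A.

## 6. Interventions

Suppose now that the policymaker believes both experts and has even been shown a model that reconciles them. Which actions can she rely on?

Following ACH, $\vec X=\vec x$ is an *intervention leading to $\neg\varphi$* in $(M,u)$ if $(M,u)\models\varphi$, $(M,u)\models[\vec X\gets\vec x]\neg\varphi$, and no setting of a proper subset of $\vec X$ makes $\varphi$ false. Call it *guaranteed* if this holds in $(M,u)$ for every common refinement $M$.

If the models are fully compatible and $\varphi$ mentions only relevant variables, then by Theorem 4.2(a) it suffices to check $M_1\oplus M_2$. ACH show that checking a single model is co-NP-complete. Without compatibility, one model is of little help.

**Theorem 6.1.** *Given two models and a common refinement of them, all presented by circuits, deciding whether an intervention is guaranteed is co-NEXP-complete. This holds even if all variables are binary, the experts share only one endogenous variable, and the intervention sets only one variable.*

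**Proof.** A common refinement in which the intervention fails can be guessed and checked in exponential time. This gives membership.

For hardness, we use the following NEXP-complete problem (Peterson, Reif, and Azhar, 2001). We are given a Boolean formula $\psi(\vec X,B_1,\dots,B_m)$ and subsets $\vec X_1,\dots,\vec X_m$ of $\vec X$. The question is whether there are functions $f_j(\vec X_j)$ such that $\psi(\vec X,f_1,\dots,f_m)$ holds for all values of $\vec X$. Call such functions a *solution*. By adding a dummy variable, we may assume that each $\vec X_j$ is nonempty.

The exogenous variables are $Z$, $Q$, and $\vec X$, and the only shared endogenous variable is $Y$. Let $\mathcal A=\{A\}$ and $\mathcal B=\{B_0,\dots,B_m\}$. Let $\beta_j$ be the disjunction of $Z$ and the variables in $\vec X_j$. Sums below are modulo 2, and $\pi$ is as before.

In $M_2$, we have $B_0=Z\wedge Q$, $B_j=\beta_j$ for $j\ge1$, and
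$$Y=\begin{cases}B_0+\pi(\vec X)&\text{if }Q=1,\\ B_0\vee\psi(\vec X,B_1,\dots,B_m)&\text{if }Q=0.\end{cases}$$
In $M_1$, we have $A=Z$ and
$$Y=\begin{cases}(Z\vee A)+\pi(\vec X)&\text{if }Q=1,\\ (A\ne Z)\vee\psi(\vec X,\beta_1,\dots,\beta_m)&\text{if }Q=0.\end{cases}$$
The first case shows that $A$, $Z$, and all of $\vec X$ are parents of $Y$ in $M_1$. Taking $A\ne Z$ and $\pi(\vec X)=1$ shows that $Q$ is a parent too.

For $\varepsilon\in\{0,1\}$ and functions $f_j(\vec X_j)$, define a model $M_{\varepsilon,f}$ as follows. It has $A=Z$, and $Y$ has its equation from $M_2$. In settings where $A=Z$, the variables in $\mathcal B$ follow $M_2$. In settings where $A\neq Z$, we have $B_0=Q\vee\varepsilon$ and $B_j=f_j(\vec X_j)$ for $j\geq 1$.

This model refines $M_2$, since $Z$ is a parent of every variable of $\mathcal B$ in $M_2$. The projection of its graph on $W_1$ is contained in $G_1$. Its marginal on $W_1$ coincides with $M_1$, except possibly when $A\ne Z$ and $Q=0$. There it gives $Y=\varepsilon\vee\psi(\vec X,f_1,\dots,f_m)$, whereas $M_1$ gives $Y=1$. So $M_{\varepsilon,f}$ is a common refinement iff $\varepsilon=1$ or $f$ is a solution. As the given refinement, we take $\varepsilon=1$ and all $f_j=0$.

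Let $u$ be the all-zeros context, let $\varphi$ be $B_0=0$, and consider the intervention $A=1$. In every common refinement $\varphi$ holds in $u$, because it does in $M_2$. Minimality is then automatic. So the intervention is guaranteed iff it makes $B_0=1$ in every common refinement. If $f$ is a solution, then $M_{0,f}$ shows that it is not guaranteed.

Conversely, let $M$ be a common refinement in which the intervention leaves $B_0=0$. Each variable in $\mathcal B$ has an exogenous ancestor other than $Z$, and $A$ does not. So no variable in $\mathcal B$ is a parent of $A$, and by Lemma 3.2(c), $M$ has the edge $Z\to A$. Since $Z$ is not a parent of $Y$ in $M_2$, R1 implies that $A$ is not a parent of $Y$ in $M$. Hence $Y$ has its equation from $M_2$.

By Lemma 3.2(b), $B_0$ depends only on $A$, $Z$, and $Q$, while for $j\ge1$, $B_j$ depends only on $A$, $Z$, and $\vec X_j$. Set $A=1$ and $Z=Q=0$. Then $B_0=0$ for all values of $\vec X$, and each other $B_j$ is some function $f_j(\vec X_j)$. According to $M_1$, we have $Y=1$. So $f$ is a solution.

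Thus the intervention is guaranteed iff there is no solution. ∎

## 7. Conclusions

We have taken an expert to be right when the true model dominates hers, and asked when two experts can both be right. The answer supports ACH's merge. Full compatibility is precisely the condition on the graphs under which agreement always determines the true equations of the relevant variables. It does not follow, however, that incompatible experts contradict each other. If they agree and no variable is contested, they can always be reconciled, using equation (1). In general, one private variable on each side is enough to make the question PSPACE-complete or NEXP-complete. Since $\mathrm{NP}\ne\mathrm{NEXP}$, no notion of compatibility with efficiently checkable certificates captures it for models given by circuits.

We have considered only two experts with the same exogenous variables. The NEXP upper bound holds, with the same proof, for any number of experts, but we do not know the analogue of Theorem 4.2 for three or more. Also, the counterexample in Theorem 4.2(c) uses large ranges, so agreement may suffice for more pairs of graphs when all variables are binary.

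## Appendix A. Proof of Theorem 5.5

For part (a), delete the irrelevant variables from $M_i$, obtaining a model $M_i'$ with variables $W_i'$. The set $W_i'$ is closed under taking parents, so $M_i$ refines $M_i'$. By transitivity and the discussion in Section 3, if $M_1$ and $M_2$ have a common refinement, then $M_1'$ and $M_2'$ have a common refinement $M'$.

By R1, each endogenous variable $X$ of $M'$ has a path in $G(M')$, possibly of length 0, to a shared variable. Let $X_i$ be the first vertex of $W_i'$ on this path. Each parent of $X$ that lies in $W_i'$ has a $W_i'$-free path to $X_i$, and so is a parent of $X_i$ in $M_i$. Thus the parents of $X$ are covered by the parent sets of two input tables, and the table for $X$ has at most $r^2$ rows.

Now add the deleted variables to $M'$, with their original equations. A deleted variable of expert $i$ has all its parents in $W_i$, and all its children are deleted variables of expert $i$. It therefore creates no cycle, and it affects neither the marginal nor the projection for the other expert. The result is a common refinement of $M_1$ and $M_2$. This proves (a).

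For membership in NP in (b), guess such tables, compute their graph, and check acyclicity and R1. Given R1, the equation for $X$ in the marginal on $W_i$ depends only on the parents of $X$ in $M_i$. So R2 can be checked with one evaluation for each row of the input. For membership in (c), by Lemma 2.1(a) it suffices to guess a graph on $W_1\cup W_2$.

For hardness, we reduce from satisfiability of CNF formulas with at most three literals per clause and at most four occurrences of each variable, which is NP-complete (Tovey, 1984). After repeatedly eliminating pure literals, we may assume that both literals of every variable occur.

For each clause $c$ there is an exogenous vertex $s_c$ and a shared endogenous vertex $r_c$. For each propositional variable $x$ there is an exogenous vertex $q_x$ and a shared endogenous vertex $t_x$. Let $\mathcal B$ be the set of literals, and let $\mathcal A$ consist of a vertex $a_c$ for each clause and a vertex $a_x$ for each variable. For a literal $\ell$ of $x$, put
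$$\mathrm{In}(\ell)=\{q_x\}\cup\{s_c:\ell\in c\},\qquad \mathrm{Out}(\ell)=\{t_x\}\cup\{r_c:\ell\in c\}.$$
Let $H$ have the edges $\bigcup_\ell \mathrm{In}(\ell)\times\mathrm{Out}(\ell)$. Call the edges $s_c\to r_c$ and $q_x\to t_x$ of $H$ *special*.

- $G_2$ contains the nonspecial edges of $H$. Each literal $\ell$ has parents $\mathrm{In}(\ell)$ and children $\mathrm{Out}(\ell)$.
- $G_1$ contains all the edges of $H$. The only parent of $a_c$ is $s_c$, and its children are the children of $s_c$ in $H$. The only child of $a_x$ is $t_x$, and its parents are the parents of $t_x$ in $H$.

Both graphs have bounded degree.

Suppose that $G$ is an acyclic graph on $W_1\cup W_2$ with $G|W_i=G_i$. For each clause $c$, it has a path from $s_c$ through $a_c$ to $r_c$ whose other vertices are literals. Since $s_c\to r_c$ is not in $G_2$, the path contains a literal $\ell$. We have $\ell\in c$, because $s_c$ is an ancestor of $\ell$. Moreover, $\ell$ comes after $a_c$, since otherwise some $q_x$ would be an ancestor of $a_c$. So $a_c$ is an ancestor of a literal of $c$.

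Similarly, there is a path from $q_x$ through $a_x$ to $t_x$ that contains a literal $\ell$ of $x$. Here $\ell$ comes before $a_x$, since otherwise $a_x$ would be an ancestor of $r_c$ for a clause $c$ containing $\ell$. For each $x$, choose one such literal and make it false. No $a_c$ is an ancestor of any $a_x$ in $G_1$, so the literal found above for each clause is not among the false ones. Hence the formula is satisfied.

Conversely, given a satisfying assignment, let $G$ consist of

- the edges of $G_2$;
- the edges of $G_1$ that meet $\mathcal A$, except for the edges $a_c\to r_c$ and $q_x\to a_x$;
- an edge $a_c\to\ell$ for one true literal $\ell$ of each clause $c$; and
- an edge $\ell\to a_x$ for the false literal $\ell$ of each variable $x$.

This graph is acyclic. Its edges respect the order that lists the exogenous vertices, then the $a_c$, then the literals, then the $a_x$, and finally the remaining vertices.

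A $W_2$-free path through $a_c$ leads from $s_c$ to a literal of $c$ or to a child of $s_c$ in $H$ other than $r_c$. One through $a_x$ leads to $t_x$ from a literal of $x$ or from a parent of $t_x$ in $H$ other than $q_x$. All these pairs are edges of $G_2$, so $G|W_2=G_2$.

The edges of $G$ within $W_1$ belong to $G_1$. The $W_1$-free paths through a literal that join shared vertices give exactly $H$. Those that start at $a_c$ give edges of $G_1$, including $a_c\to r_c$. Those that end at $a_x$ give edges of $G_1$, including $q_x\to a_x$. There is no path $a_c\to\ell\to a_x$, since no literal is both true and false. So $G|W_1=G_1$, which proves (c).

Finally, let $M_i$ be the binary model in which each endogenous variable is the disjunction of its parents in $G_i$. The graph of any common refinement projects to $G_1$ and $G_2$, so if there is one, the formula is satisfiable. Conversely, consider the disjunctive model on the graph $G$ just constructed. Its marginal on $W_i$ is the disjunctive model on $G|W_i=G_i$, so it is a common refinement. This proves (b). ∎
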